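\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Compactness Proof of Convergence for Multi-Batch L-BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berahas, Nocedal and Tak\'a\v{c} showed that, on strongly convex problems, multi-batch L-BFGS with a fixed step length converges linearly to a neighborhood of the solution. The substantial part of the proof is a uniform bound on the eigenvalues of the L-BFGS matrices, which has been obtained by following traces and determinants, or operator norms, through the updates. This paper shows that no such estimate is needed. Rescaling the stored pairs does not change the matrix and places the pairs in a compact set, so positive definiteness is automatically uniform. The result is a short, self-contained proof of the convergence theorem, which also covers the nonconvex case.
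\end{abstract}

\section{Introduction}

Training a model on a large dataset usually means minimizing an empirical risk,
\[
\min_{w\in\R^d} F(w)=\frac1n\sum_{i=1}^n f_i(w),
\]
where $f_i$ is the loss on the $i$-th example. The multi-batch L-BFGS method of Berahas, Nocedal and Tak\'a\v{c} \cite{BNT} uses a new batch of examples for every step, but evaluates both gradients in each gradient difference on a common subset. Their main result \cite[Theorem 3.2]{BNT} is that, for strongly convex $F$ and a fixed step length $\alpha$, the expected optimality gap decays linearly to a level of order $\alpha$. Its proof has two parts. The first shows that the inverse Hessian approximations satisfy $\mu_1I\preceq H_k\preceq\mu_2I$ for some positive constants. The second is the usual descent recursion for stochastic gradient methods \cite[Section 4]{BCN}, which takes only a few lines.

The first part is proved in \cite{BNT} by the trace--determinant technique \cite{Powell,LN,BHNS}, which is retained in the extended version \cite{BT} and in recent work \cite{Li}. One passes to the update formula for $B_k=H_k^{-1}$, bounds $\|y\|^2/s^Ty$ from both sides for the stored pairs $(s,y)$, and then bounds the trace of $B_k$ from above and its determinant from below. The simplest alternatives known to us replace the trace and the determinant by two norm recursions, one for $\|B_k\|$ and one for $\|H_k\|$; see \cite[Lemma 1]{GGR}, \cite{WMGL}, \cite[Lemma 4]{ZHT} and \cite[Lemma 4.1]{MAM}. One can also work with $H_k$ alone and estimate its extreme eigenvalues after each update \cite{Lotfi}. All of these arguments measure how far one update can move the spectrum, and then accumulate the effect over the memory.

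{\bf Compactness Argument.} The theorem asks only that $\mu_1$ and $\mu_2$ exist. The matrix $H_k$ is a continuous function of at most $m$ stored pairs, and it does not change when a pair is multiplied by a nonzero scalar. Once normalized by $\|s\|=1$, the pairs lie in a fixed compact set. Hence the matrices $H_k$ lie in a fixed compact set of positive definite matrices, which gives both bounds at once.

{\bf Contributions.} We give a complete proof of the convergence theorem along these lines. It does not use $B_k$, co-coercivity, traces, determinants, or any recursion for norms or eigenvalues. The same argument proves the nonconvex theorem of \cite{BNT}. Its ingredients are classical: BFGS updates preserve positive definiteness \cite[Section 6.1]{NW}, and normalization followed by compactness is a standard device. We have not seen them combined for this purpose. We claim no novelty for the descent recursion. The constants we obtain are independent of the dimension but, unlike those of \cite{GGR,ZHT,MAM}, are not given by a formula.

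\section{The Multi-Batch Quasi-Newton Method}

For a nonempty set $S\subset\{1,\dots,n\}$ write $F^S=|S|^{-1}\sum_{i\in S}f_i$. Iteration $k$ involves two such sets: a batch $S_k$, used for the gradient, and an overlap $O_k\subset S_k$, used for the curvature.

\subsection{Specification of the Method}

Given a starting point $w_0$, a step length $\alpha>0$ and a memory size $m\ge1$, the method computes
\begin{equation}\label{eq:step}
w_{k+1}=w_k-\alpha H_kg_k,\qquad g_k=\nabla F^{S_k}(w_k),
\end{equation}
and then stores the pair
\begin{equation}\label{eq:pair}
s=w_{k+1}-w_k,\qquad y=\nabla F^{O_k}(w_{k+1})-\nabla F^{O_k}(w_k).
\end{equation}
A pair with $s=0$ defines no update and is not stored. Only the $m$ newest pairs are kept.

If the memory holds the pairs $z_1,\dots,z_j$, with $z_i=(s_i,y_i)$ and $z_j$ the newest, then $H_k=\mathcal H(z_1,\dots,z_j)$. This is the symmetric matrix obtained from $(s_j^Ty_j/y_j^Ty_j)I$ by applying the BFGS update
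\begin{equation}\label{eq:bfgs}
H^+=V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty},
\end{equation}
with $(s,y)=z_1,\dots,z_j$ in turn. For an empty memory ($j=0$) we set $\mathcal H=I$.

\subsection{Sample Generation}\label{sec:sampling}

The eigenvalue bounds below hold for every choice of the sets $S_k$ and $O_k$. The convergence theorems also need the batches to be unbiased and independently drawn. The proof in \cite{BNT} averages over $S_k$ with $w_k$ and $H_k$ held fixed, and we take independence in that same sense; compare the explicit assumption in \cite{WMGL}.

This condition holds for the second sampling strategy of \cite[Section 2.2]{BNT}, in which $S_k$ is a fresh uniform sample and $O_k$ is subsampled from it. For independent batches with $O_k=S_k\cap S_{k+1}$, it holds if each pair enters the memory one iteration late. Without that delay $H_k$ depends on $S_k$, and Appendix~\ref{app:dependence} shows that the convergence bounds can then be false.

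\section{Convergence Analysis}

Results are numbered as in \cite{BNT} and proved in Appendix~\ref{app:proofs}. There are only finitely many possible choices of samples up to any given iteration, so all expectations are finite.

\subsection{Strongly Convex case}

\textbf{Assumptions A.}
\begin{enumerate}[label=A.\arabic*,itemsep=0pt,topsep=2pt]
\item \emph{$F$ is of class $C^2$.}
\item \emph{For some $0<\hat\lambda\le\hat\Lambda$, every $F^O$ satisfies $\hat\lambda I\preceq\nabla^2F^O\preceq\hat\Lambda I$ on $\R^d$.}
\item \emph{For some $\gamma$, we have $\E[\|g_k\|^2]\le\gamma^2$ at every iteration.}
\item \emph{$\E[g_k\mid w_k,H_k]=\nabla F(w_k)$ at every iteration.}
\end{enumerate}
Let $0<\lambda\le\Lambda$ be any constants with $\lambda I\preceq\nabla^2F\preceq\Lambda I$; they exist by A.2. Let $w^\star$ be the minimizer of $F$, and put $F^\star=F(w^\star)$.

\begin{lemma}\label{lem:convex}
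Under A.1--A.2 there are constants $0<\mu_1\le\mu_2$, independent of $\alpha$, $w_0$ and the samples, for which
\begin{equation}\label{eq:spec}
\mu_1I\preceq H_k\preceq\mu_2I\qquad\text{for all }k\ge0.
\end{equation}
\end{lemma}

The lemma and the descent recursion give the main theorem.

\begin{theorem}\label{thm:convex}
Let A.1--A.4 hold, let $\mu_1,\mu_2$ be any positive constants satisfying \eqref{eq:spec}, and let $0<\alpha<1/(2\mu_1\lambda)$. Then, for every $k\ge0$,
\begin{equation}\label{eq:main}
\E[F(w_k)-F^\star]\le(1-2\alpha\mu_1\lambda)^k[F(w_0)-F^\star]
+\bigl[1-(1-2\alpha\mu_1\lambda)^k\bigr]\frac{\alpha\mu_2^2\gamma^2\Lambda}{4\mu_1\lambda}.
\end{equation}
If $\mu_2$ is chosen so that $H_k\preceq(\mu_2/\sqrt2)I$ for all $k$, as Lemma~\ref{lem:convex} permits, then also
\begin{equation}\label{eq:printed}
\E[F(w_k)-F^\star]\le(1-2\alpha\mu_1\lambda)^k[F(w_0)-F^\star]
+\bigl[1-(1-\alpha\mu_1\lambda)^k\bigr]\frac{\alpha\mu_2^2\gamma^2\Lambda}{4\mu_1\lambda}.
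\end{equation}
Both right-hand sides tend to $\alpha\mu_2^2\gamma^2\Lambda/(4\mu_1\lambda)$ as $k\to\infty$.
\end{theorem}

Two comments relate this statement to \cite[Theorem 3.2]{BNT}. First, \eqref{eq:printed} is the inequality printed there, while \eqref{eq:main} is what the recursion there yields; a factor $2$ is dropped in the final rearrangement. Since the lemma asserts only the existence of $\mu_2$, and the range of $\alpha$ does not involve $\mu_2$, the printed form is recovered by enlarging that constant. Appendix~\ref{app:bracket} shows that some enlargement is necessary.

Second, A.3 is weaker than the assumption in \cite{BNT}, which bounds the batch gradient at \emph{every} $w\in\R^d$. Together with unbiasedness, that assumption forces $\lambda\|w-w^\star\|\le\|\nabla F(w)\|\le\gamma$ for all $w$, which is impossible; see \cite{Nguyen}. Read literally, the original theorem is therefore vacuously true, whatever the overlaps and the constants. Our proof makes no use of this. It needs the bound only along the iterates, where it can hold (Appendix~\ref{app:bracket}). The extended version \cite{BT} adopts a growth condition instead, and Appendix~\ref{app:nonconvex} covers that variant as well.

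\subsection{Nonconvex case}

Without convexity, $s^Ty$ may be small or negative. The remedy in \cite{BNT} is a cautious update in the spirit of \cite{LF}. One fixes $\epsilon>0$ and stores the pair \eqref{eq:pair} only if
\begin{equation}\label{eq:cautious}
s^Ty\ge\epsilon\|s\|^2.
\end{equation}
Otherwise the memory is unchanged, so that $H_{k+1}=H_k$.

\medskip\noindent
\textbf{Assumptions B.}
\begin{enumerate}[label=B.\arabic*,itemsep=0pt,topsep=2pt]
\item \emph{$F$ is of class $C^2$.}
\item \emph{$\nabla F$ is $\Lambda$-Lipschitz, and each $\nabla F^O$ is $\Lambda_O$-Lipschitz.}
\item \emph{$F\ge\widehat F$ on $\R^d$ for some real number $\widehat F$.}
\item \emph{For some $\gamma\ge0$ and $\eta>0$, we have $\E[\|g_k\|^2]\le\gamma^2+\eta\,\E[\|\nabla F(w_k)\|^2]$ at every iteration.}
\item \emph{$\E[g_k\mid w_k,H_k]=\nabla F(w_k)$ at every iteration.}
\end{enumerate}

\begin{lemma}\label{lem:nonconvex}
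Under B.1--B.2, the conclusion of Lemma~\ref{lem:convex} holds for the cautious method.
\end{lemma}

\begin{theorem}\label{thm:nonconvex}
Let B.1--B.5 hold for the cautious method, let $\mu_1,\mu_2$ be any positive constants satisfying \eqref{eq:spec}, and let $0<\alpha\le\mu_1/(\mu_2^2\eta\Lambda)$. Then, for every $L\ge1$,
\[
\E\Bigl[\frac1L\sum_{k=0}^{L-1}\|\nabla F(w_k)\|^2\Bigr]
\le\frac{\alpha\mu_2^2\gamma^2\Lambda}{\mu_1}+\frac{2[F(w_0)-\widehat F]}{\alpha\mu_1L}.
\]
\end{theorem}

\section{Conclusion}

The convergence theory of multi-batch L-BFGS needs three qualitative facts about the matrix $H_k$. It depends continuously on a bounded number of pairs, it ignores the scale of each pair, and it is positive definite. Compactness turns these facts into uniform eigenvalue bounds, in the convex and nonconvex cases alike. Any other limited memory rule with these three properties satisfies the same theorems, by the same proof.

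\appendix

\section{Proofs and Technical Results}\label{app:proofs}

The first two subsections contain the whole proof of the main theorem.

\subsection{Proof of Lemma 3.1 (Strongly Convex Case)}

\begin{proof}
Put $c=\hat\lambda$ and $M=\hat\Lambda$. By Assumption A.2 and the mean value theorem, every stored pair satisfies
\begin{equation}\label{eq:cone}
s^Ty\ge c\|s\|^2,\qquad\|y\|\le M\|s\|.
\end{equation}
Dividing a pair by $\|s\|$ changes neither the update \eqref{eq:bfgs} nor the initial factor $s^Ty/y^Ty$. We may therefore take all stored pairs in the compact set
\[
K=\{(s,y):\ \|s\|=1,\ s^Ty\ge c,\ \|y\|\le M\}.
\]
No denominator vanishes on $K$, so $\mathcal H$ is continuous on $K^j$. It is also positive definite there. Indeed, the initial matrix is positive definite, and if $H\succ0$ and $x\ne0$, then
\begin{equation}\label{eq:form}
x^TH^+x=(Vx)^TH(Vx)+\frac{(s^Tx)^2}{s^Ty}>0,
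\end{equation}
because either $s^Tx\ne0$ or $Vx=x$. Hence
\[
\bigl\{x^T\mathcal H(z)x:\ \|x\|=1,\ z\in K^j,\ 0\le j\le m\bigr\}
\]
is a compact subset of $(0,\infty)$. Take $\mu_1$ and $\mu_2$ to be its minimum and maximum.
\end{proof}

Although the theorem does not need it, the constants can be taken independent of $d$. By \eqref{eq:form}, the number $x^T\mathcal H(z)x$ is determined by the inner products of at most $2m+1$ vectors, so the constants for $d=2m+1$ serve in every dimension. A similar reduction to a subspace is used in \cite{Li}.

\subsection{Proof of Theorem 3.2 (Strongly Convex Case)}

\begin{proof}
Since $\nabla F$ is $\Lambda$-Lipschitz, the step \eqref{eq:step} satisfies
\[
F(w_{k+1})\le F(w_k)-\alpha\nabla F(w_k)^TH_kg_k+\tfrac12\alpha^2\Lambda\|H_kg_k\|^2.
\]
Taking expectations and using Assumption A.4 and \eqref{eq:spec}, we get
\begin{equation}\label{eq:descent}
\E[F(w_{k+1})]\le\E[F(w_k)]-\alpha\mu_1\E[\|\nabla F(w_k)\|^2]+\tfrac12\alpha^2\mu_2^2\Lambda\,\E[\|g_k\|^2].
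\end{equation}
Minimizing both sides of $F(w+p)\ge F(w)+\nabla F(w)^Tp+\frac\lambda2\|p\|^2$ over $p$ gives
\begin{equation}\label{eq:pl}
\|\nabla F(w)\|^2\ge2\lambda[F(w)-F^\star].
\end{equation}
Write $\phi_k=\E[F(w_k)-F^\star]$, $a=\alpha\mu_1\lambda\in(0,\frac12)$ and $C=\alpha\mu_2^2\gamma^2\Lambda/(4\mu_1\lambda)$. By \eqref{eq:descent}, \eqref{eq:pl} and Assumption A.3, we have $\phi_{k+1}\le(1-2a)\phi_k+2aC$. Therefore
\[
\phi_k\le(1-2a)^k\phi_0+2aC\sum_{i<k}(1-2a)^i,
\]
which is \eqref{eq:main}. If $H_k\preceq(\mu_2/\sqrt2)I$, the last term of \eqref{eq:descent} is halved. The last term above then becomes $aC\sum_{i<k}(1-2a)^i\le aC\sum_{i<k}(1-a)^i=C[1-(1-a)^k]$, which gives \eqref{eq:printed}.
\end{proof}

\subsection{Proof of Lemma 3.3 (Nonconvex Case)}

\begin{proof}
By \eqref{eq:cautious} and Assumption B.2, every stored pair satisfies \eqref{eq:cone} with $c=\epsilon$ and $M=\max_O\Lambda_O$. The proof of Lemma~\ref{lem:convex} used nothing else about the pairs.
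\end{proof}

\subsection{Proof of Theorem 3.4 (Nonconvex Case)}\label{app:nonconvex}

\begin{proof}
The derivation of \eqref{eq:descent} did not use convexity. Inserting Assumption B.4 and $\alpha\mu_2^2\eta\Lambda\le\mu_1$ gives
\begin{equation}\label{eq:growth}
\E[F(w_{k+1})]\le\E[F(w_k)]-\tfrac12\alpha\mu_1\E[\|\nabla F(w_k)\|^2]+\tfrac12\alpha^2\mu_2^2\gamma^2\Lambda.
\end{equation}
Sum over $0\le k<L$, use $F(w_L)\ge\widehat F$, and divide by $\alpha\mu_1L/2$.
\end{proof}

Inequality \eqref{eq:growth} also gives the strongly convex bound of \cite[Theorem 3.3]{BT}. In Assumptions A, replace A.3 by B.4 with $\eta\ge1$, and let $0<\alpha\le\mu_1/(\mu_2^2\eta\Lambda)$, so that $a\le1$. Then \eqref{eq:growth} and \eqref{eq:pl} yield $\phi_{k+1}\le(1-a)\phi_k+2aC$, and hence $\phi_k\le(1-a)^k\phi_0+2C[1-(1-a)^k]$.

\section{Two Examples}

These examples explain the form of the statements and play no part in the proofs. Both have $d=1$, where the update \eqref{eq:bfgs} reduces to $H^+=s/y$.

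\subsection{The Choice of the Upper Eigenvalue Bound}\label{app:bracket}

Let $f_1=\frac12(w-1)^2$, $f_2=\frac12(w+1)^2$, $w_0=0$ and $0<\alpha<\frac12$. Let the sets $S_k=O_k$ be independent uniform singletons. Then $H_k=1$, and we may take $\lambda=\Lambda=\mu_1=\mu_2=1$. From $\E[w_{k+1}^2]=(1-\alpha)^2\E[w_k^2]+\alpha^2$ we obtain $\E[w_k^2]\le\alpha/(2-\alpha)<\frac13$. Since $\E[g_k^2]=1+\E[w_k^2]$, Assumptions A hold with $\gamma^2=\frac43$.

Here $\E[F(w_1)-F^\star]=\alpha^2/2$, while the right-hand side of \eqref{eq:printed} at $k=1$ equals $\alpha^2/3$. Thus \eqref{eq:printed}, unlike \eqref{eq:main}, does not hold for every pair of constants satisfying \eqref{eq:spec}.

\subsection{A Matrix that Depends on the Current Batch}\label{app:dependence}

Let $f_1=f_2=\frac12w^2+w$ and $f_3=\frac32w^2-2w$, so that $F=\frac56w^2$. Draw the $S_k$ independently and uniformly among the two-element sets, and let $O_k=S_k\cap S_{k+1}$, with no delay. The batch gradient $\nabla F^S(w)=p_Sw+q_S$ is unbiased at each fixed $w$. Its coefficients are $(p_S,q_S)=(1,1)$ for $S=\{1,2\}$ and $(2,-\frac12)$ otherwise.

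Take a rational $\alpha\in(0,\frac12)$ and an irrational $w_0\in[-1,\frac14]$. We have $H_k\in\{1,\frac12,\frac13\}$, so each step moves a rational fraction $\alpha H_kp_{S_k}\in(0,1)$ of the way to $-1$ or to $\frac14$. The iterates therefore remain irrational and in $[-1,\frac14]$, and no step is zero. Assumptions A.1--A.3 and B.1--B.4 hold with constants independent of $\alpha$, and every pair passes the test \eqref{eq:cautious} with $\epsilon=1$.

For $k\ge1$, $H_k$ is the reciprocal of the second derivative of $F^{O_{k-1}}$. It equals $1$ if $S_k=\{1,2\}$, and is uniform on $\{1,\frac12,\frac13\}$ given either other value of $S_k$. Hence
\[
\E[H_kq_{S_k}]=\tfrac13-\tfrac23\cdot\tfrac12\cdot\tfrac{11}{18}=\tfrac7{54},
\qquad
\E[w_k]-\E[w_{k+1}]\ge\alpha\bigl(\tfrac7{54}-2\,\E|w_k|\bigr).
\]
Summing over $k$, and using the boundedness of the iterates and Jensen's inequality, we find
\[
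\liminf_{L\to\infty}\frac1L\sum_{k<L}\E[w_k^2]\ge\Bigl(\frac7{108}\Bigr)^2
\]
for every such $\alpha$. The conclusions of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex} would each make the left-hand side $O(\alpha)$. So the conditioning on $H_k$ in Assumptions A.4 and B.5 cannot be replaced by mutual independence of the batches alone.

\end{document}
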